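# The Worst-Case Error of Kernel Recursive Least Squares with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel RLS (KRLS) algorithm of Engel, Mannor and Meir replaces each discarded sample by its projection on the dictionary available when the sample arrives. Each replacement has squared error at most a threshold $\nu$. For noiseless targets of unit norm, exact least squares on the final dictionary has mean squared training error at most $\nu$. We show that the recursion admits no comparable guarantee, even in exact arithmetic. For the Gaussian kernel on an interval, its worst-case mean squared training error on $t\ge 3/\nu$ such samples is
$$t\,\nu^{-(1+o(1))\ln\ln(1/\nu)}\qquad(\nu\to0),$$
and we determine the exponent to within $1+o(1)$. On bounded domains of any fixed dimension we determine the exponent up to a constant factor. For $\nu=t^{-a}$, a superpolynomial error also occurs with constant probability on IID data, under a distribution and a target that depend on $t$. The analysis rests on showing that the worst-case conditioning exponent of a Gaussian dictionary on a bounded domain is logarithmic in the dictionary size. Finally, one extra rank-one update per dictionary element reduces the noiseless error to $4\nu$, which is optimal for this dictionary up to a constant factor.

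**Keywords:** on-line learning, kernel methods, recursive least squares, approximate linear dependence, lower bounds, condition numbers

## Table of Contents

1. Introduction
2. Conditioning of the Dictionary
3. The Error of Kernel RLS
4. A Lower Bound for IID Data
5. A Stabilized Recursion
6. Discussion and Conclusion

## 1 Introduction

Linear recursive least squares is exact: after one pass over the data it holds the predictor that a batch computation would return. Its kernel version, KRLS [6], must discard samples in order to keep its cost bounded. It stores an input only if the input fails a test of approximate linear dependence (ALD), that is, only if its feature vector has squared distance greater than $\nu$ from the span of those already stored. The stored inputs, or *atoms*, form the dictionary. Every other sample enters the regression through its projection on that span.

The dictionary goes on growing, but a discarded sample cannot be projected again. Its coefficients on later atoms are set to zero. Engel, Mannor and Meir support this approximation by bounding the resulting error in the kernel matrix. They also prove a generalization bound in terms of the training error and the norm of the predictor. It is natural to try to complete their analysis by bounding the training error in terms of $\nu$.

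The most favorable case is that of noiseless labels $y_i=f(x_i)$, where $f$ has norm at most one in the feature space. With $\nu=0$, KRLS interpolates, and its training error vanishes. With $\nu>0$, exact least squares on the final dictionary has mean squared error at most $\nu$. One would expect KRLS to have an error that tends to zero with $\nu$ as well.

The main contribution of this paper is to show that the worst-case error diverges, and to find the rate. Consider the Gaussian kernel on an interval, and put
$$L=\ln(1/\nu),\qquad \Gamma=\ln L-\ln\ln L+\gamma,$$
where $\gamma$ is Euler's constant. We prove that the worst-case mean squared training error $E(\nu,t)$ of KRLS satisfies
$$t\,\nu^{\,3-\Gamma+o(1)}\ \le\ E(\nu,t)\ \le\ t\,\nu^{\,2-\Gamma-o(1)} \tag{1.1}$$
as $\nu\to0$, uniformly in $t\ge3/\nu$. The *average* error thus grows linearly with the number of samples, and faster than any power of $1/\nu$. The target in the lower bound is a single Gaussian bump centered at an atom, so exact least squares on the same dictionary recovers it perfectly. The whole error is due to the outdated projections.

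Section 2 determines how badly conditioned an ALD dictionary can be. Section 3 proves (1.1) and a version for higher dimensions. Section 4 treats IID samples, and Section 5 shows how to remove the instability.

## 2 Conditioning of the Dictionary

Unless stated otherwise, the inputs lie in a bounded set $\mathcal X\subset\mathbb R^d$ and the kernel is
$$k(x,x')=\exp(-\|x-x'\|^2/2).$$
Other bandwidths amount to rescaling $\mathcal X$. We write $\mathcal H$ for the reproducing kernel Hilbert space and $\phi(x)=k(\cdot,x)$. Throughout, $0<\nu<1$, $\varepsilon=\sqrt\nu$ and $H_n=\sum_{j\le n}1/j$. Positive constants $c,C$ depend only on $\mathcal X$ and may change from line to line.

### 2.1 Admissible Sequences

For a finite set $Z$, let $\delta(x\mid Z)$ be the squared distance from $\phi(x)$ to $\operatorname{span}\phi(Z)$. The ALD rule adds $x$ to the current dictionary $Z$ if $\delta(x\mid Z)>\nu$, and rejects it otherwise. A point within distance $\varepsilon$ of an atom is always rejected, since then $\delta(x\mid Z)\le1-\mathrm e^{-\nu}\le\nu$.

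Call $(z_1,\dots,z_m)$ *admissible* if $\delta(z_j\mid z_1,\dots,z_{j-1})>\nu$ for all $j$. These are exactly the dictionaries that the rule can produce. We denote the Gram matrix by $\tilde{\mathbf K}$ and its smallest eigenvalue by $\lambda_{\min}$. As observed in [14], subsequences of admissible sequences are admissible. In particular, any $r$ atoms have Gram determinant greater than $\nu^r$.

On an interval, Gaussian interpolation can be compared with polynomial interpolation by means of the Harish-Chandra–Itzykson–Zuber formula. This device is due to Bos and De Marchi [2] and Yarotsky [18].

**Lemma 2.1.** *Let $Y,Z\subset[0,b]$ have $n$ points each, and let $x\in[0,b]$.*

*(a) We have $\delta(x\mid Z)=\dfrac{\theta}{n!}\prod_{z\in Z}(x-z)^2$, where $|\ln\theta|\le(n+1)b^2/2$.*

*(b) For each $y\in Y$ there is a unique function in $\operatorname{span}\phi(Z)$ that equals $1$ at $y$ and $0$ on $Y\setminus\{y\}$. Its value at $x$ is*
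$$\theta\prod_{y'\in Y\setminus\{y\}}\frac{x-y'}{y-y'},\qquad |\ln\theta|\le nb^2/2 .$$

**Proof** Let $D_Y,D_Z$ be the diagonal matrices of the two point sets, and let $\Delta$ denote the Vandermonde determinant. The formula cited above [10], [18, Eq. (2)] states that
$$\det[\mathrm e^{y_iz_j}]=\frac{\Delta(Y)\Delta(Z)}{\prod_{r<n}r!}\int \exp\big(\operatorname{tr}D_YUD_ZU^*\big)\,dU,$$
where $dU$ is the Haar probability measure on the unitary group. Rescaling rows and columns gives
$$\det[k(y_i,z_j)]=\frac{\Delta(Y)\Delta(Z)}{\prod_{r<n}r!}\int \exp\big(-\tfrac12\|D_Y-UD_ZU^*\|_F^2\big)\,dU .$$
The operator norm of $D_Y-UD_ZU^*$ is at most $b$, so the last integral lies in $[\mathrm e^{-nb^2/2},1]$. Part (a) follows because $\delta(x\mid Z)$ is a ratio of two Gram determinants. Part (b) follows from Cramer's rule. ▮

We call the functions in (b) *cardinal functions*. When $Y=Z$ is the final dictionary, we denote them by $\ell_z$.

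### 2.2 The Exact Exponent on an Interval

All our examples use one increasing sequence of points. Shrinking the interval if necessary, we assume $b\le1$ in every construction. Put $C_0=40/b$ and
$$s_0=0,\qquad s_j=C_0\sqrt j\,\nu^{1/(2j)}\quad(j\ge1).$$
For $i<j$ we have $s_i\le s_j\sqrt{i/j}$. Hence
$$s_j-s_i\ge\frac{j-i}{2j}\,s_j,\qquad\qquad \prod_{j=1}^ns_j^2=C_0^{2n}\,n!\,\nu^{H_n}. \tag{2.2}$$
If $1\le n\le L/\ln L$, then $s_n^2\le C_0^2/\ln L$, which tends to zero with $\nu$.

**Lemma 2.2.** *If $n\ge1$ and $s_n\le b/2$, then $(b,s_0,s_1,\dots,s_n)$ is admissible.*

**Proof** The hypothesis gives $\varepsilon\le b^2/80$, so $\delta(0\mid b)=1-\mathrm e^{-b^2}>\nu$. For $j\ge1$, (2.2) gives
$$\prod_{i<j}(s_j-s_i)\ge s_j^{\,j}\,\frac{j!}{(2j)^j}\ge\Big(\frac{s_j}{2\mathrm e}\Big)^j.$$
By Lemma 2.1(a) and the inequality $(j+1)!\le(2j)^j$,
$$\delta(s_j\mid b,s_0,\dots,s_{j-1})\ge\frac{\mathrm e^{-(j+2)/2}}{(j+1)!}\Big(\frac b2\Big)^2\Big(\frac{s_j}{2\mathrm e}\Big)^{2j}\ge\nu\Big(\frac{C_0^2b^2}{32\,\mathrm e^{7/2}}\Big)^j>\nu .\qquad ▮$$

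Each point of this sequence is far from the span of its predecessors. The point $s_0$, however, is very close to the span of its successors. The next theorem shows that no dictionary on an interval is substantially worse.

**Theorem 2.3.** *Let $\mathcal X=[0,b]$. Every admissible sequence of $m$ points satisfies*
$$\lambda_{\min}\ge C^{-m}\nu^{H_{m-1}} .$$
*As $\nu\to0$, the infimum of $\lambda_{\min}$ over all admissible sequences is $\nu^{\Gamma+o(1)}$.*

**Proof** Fix an atom $z$, and let $d_r$ be the distance to its $r$-th nearest neighbor among the other atoms. The point $z$ and its $r$ nearest neighbors lie within $2d_r$ of one another. Applying Lemma 2.1(a) to the one that was admitted last, we get
$$\nu<\mathrm e^{(r+1)b^2/2}(2d_r)^{2r}/r!,\qquad\text{and so}\qquad d_r^2\ge c\,r\,\nu^{1/r}.$$
A second use of the lemma gives
$$\delta(z\mid\text{the other atoms})\ge\frac{\mathrm e^{-mb^2/2}}{(m-1)!}\prod_{r<m}d_r^2\ge c^m\nu^{H_{m-1}}.$$
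The reciprocals of these squared distances are the diagonal entries of $\tilde{\mathbf K}^{-1}$. Since $1/\lambda_{\min}\le\operatorname{tr}\tilde{\mathbf K}^{-1}$, the first claim follows.

Lemma 2.1(a), applied to the last atom, also gives $(m-1)!\le C^m/\nu$. Thus $m\le(1+o(1))L/\ln L$. It follows that $C^m\le\nu^{-o(1)}$ and $H_{m-1}\le\Gamma+o(1)$, so $\lambda_{\min}\ge\nu^{\Gamma+o(1)}$.

Conversely, whenever $s_n\le b/2$, the sequence $(s_0,\dots,s_n)$ is admissible. By Lemma 2.1(a) and (2.2), it satisfies
$$\lambda_{\min}\le\delta(s_0\mid s_1,\dots,s_n)\le C^n\nu^{H_n}. \tag{2.3}$$
For $n=\lfloor L/\ln L\rfloor$, the right side is $\nu^{\Gamma+o(1)}$. ▮

### 2.3 A Dimension-Free Bound

The product formulas of Lemma 2.1 are not available in higher dimensions. We use instead the fact that $k$ is the square of another Gaussian kernel.

**Theorem 2.4.** *Let $\mathcal X\subset\mathbb R^d$ lie in a ball of radius $R$. Let $p\ge1$ and put $\tau=\nu^{1+1/p}\exp(-2^pR^2)$. Then every admissible sequence of $m$ points satisfies*
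$$\lambda_{\min}\ge\frac1m\Big(\frac\tau m\Big)^{\lceil\log_2m\rceil+2}.$$

**Proof** Center the ball at the origin. We first claim that any $r$ atoms have Gram determinant at least $\tau^r$ for the kernel $\sqrt k$.

For these atoms, put $F(s)=\det[\exp(s\langle z_i,z_j\rangle)]$ and $\sigma=\sum_i\|z_i\|^2\le rR^2$. Expanding the exponential in monomials and applying the Cauchy–Binet formula shows that $F$ is a power series with nonnegative coefficients. Hölder's inequality therefore gives
$$F(1)\le F(1/2)^{p/(p+1)}F(2^p)^{1/(p+1)} .$$
Admissibility gives $F(1)\ge\mathrm e^\sigma\nu^r$, and Hadamard's inequality gives $F(2^p)\le\exp(2^p\sigma)$. The determinant in the claim equals $\mathrm e^{-\sigma/2}F(1/2)$, and so it is at least $\tau^r$.

Now let $\omega\in\mathbb R^m$ be a unit vector and put $\eta=(\omega^\top\tilde{\mathbf K}\omega)^{1/2}>0$. Relabel the atoms so that $|\omega_1|\ge\dots\ge|\omega_m|$, and set $\omega_i=0$ for $i>m$. Choose unit vectors $u_i\in\mathbb R^m$ with $\langle u_i,u_j\rangle=\sqrt{k(z_i,z_j)}$, and define
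$$B_r=\sum_{i\le \min(r,m)}\omega_iu_iu_i^\top .$$
Then $\|B_m\|_F=\eta$. Let $w_i=\max(|\omega_i|,\eta)$, and let $r_0$ be the number of indices with $|\omega_i|>\eta$. If $r_0=0$, then $\eta^2\ge1/m$ and we are done.

Let $1\le r\le r_0$. The product of the $r$ nonzero singular values of $B_r$ equals $w_1\cdots w_r$ times the Gram determinant of $u_1,\dots,u_r$. On the other hand, $B_{r+j-1}-B_r$ has rank less than $j$. The $j$-th singular value of $B_r$ is therefore at most
$$\|B_{r+j-1}\|_2\le\eta+\sum_{i\ge r+j}|\omega_i|\le m\,w_{r+j}.$$
Together with the claim, this yields
$$(\tau/m)^r\,w_1\cdots w_r\le w_{r+1}\cdots w_{2r}\qquad(1\le r\le r_0). \tag{2.4}$$

Let $G_r$ be the geometric mean of $w_1,\dots,w_r$. It is nonincreasing in $r$, and (2.4) says that $G_{2r}\ge(\tau/m)^{1/2}G_r$ for $r\le r_0$. With $J=\lceil\log_2r_0\rceil$, we obtain
$$G_{r_0}\ge G_{2^J}\ge(\tau/m)^{J/2}|\omega_1| .$$
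For $r=r_0$ the right side of (2.4) equals $\eta^{r_0}$, so $\eta\ge(\tau/m)G_{r_0}$. Since $\omega_1^2\ge1/m$, the theorem follows. ▮

For fixed $m$ and $\nu\to0$, the worst exponent of $\nu$ in $\lambda_{\min}$ on a ball therefore lies between $H_{m-1}$ and $\lceil\log_2m\rceil+2$, whatever the dimension.

**Corollary 2.5.** *For a fixed bounded $\mathcal X\subset\mathbb R^d$, every admissible sequence satisfies $\lambda_{\min}\ge\nu^{(d/\ln2+o(1))\ln L}$ as $\nu\to0$.*

**Proof** Let $n=\lceil L\rceil$ and $D=n^d$. We show that $m<2D$ for small $\nu$. Split the Taylor series of $\exp\langle x,x'\rangle$ before the term of degree $n$. This writes $k$ as the sum of a kernel of rank at most $D$ and a positive semidefinite kernel with diagonal at most $R^{2n}/n!\le\nu^3$.

For any $2D$ points, the $D$ smallest Gram eigenvalues then sum to at most $2D\nu^3$, and the others sum to at most $2D$. The determinant is at most $(4\nu^3)^D<\nu^{2D}$, so the points are not admissible.

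Now apply Theorem 2.4 with $2^p=\sqrt L$, for which $\tau/m=\nu^{1+o(1)}$. ▮

### 2.4 Comparison to Other Eigenvalue Bounds

The determinant inequality used by Sun, Gomez and Schmidhuber [14] to control the dictionary size implies $\lambda_{\min}\ge\nu^{m-1}/\mathrm e$ for any normalized kernel. For arbitrary kernels an exponent linear in $m$ is unavoidable, as triangular matrices of Kahan's type [12] show.

Other bounds use only the distance between atoms, which is at least $\varepsilon$. The estimates of Narcowich and Ward [13], see also [16, Ch. 12], then give a bound of the form $\exp(-C/\nu)$. Estimates for clustered nodes [1], including the recent dimension-free ones of Gassiat and Naulet [8], give a power of the separation. No bound that uses only the separation can improve on the exponent $m-1$, by Lemma 2.1(a) applied to equally spaced points. Theorems 2.3 and 2.4 reduce the exponent to order $\log m$, and (2.3) shows that this order is correct.

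Honeine [9] obtains eigenvalue bounds for dictionaries in which each atom is far from the span of *all* the others. By (2.3), the ALD rule can miss this condition by a factor superpolynomial in $1/\nu$.

The recursion on geometric means in the proof of Theorem 2.4 is in the spirit of the growth factor bounds of Wilkinson [17] and Foster [7]. Harmonic numbers arise as exponents in a similar way in Townsend's analysis of inexact pivoting [15].

## 3 The Error of Kernel RLS

We first recall what KRLS computes. We use the recursion of [6, Table 1], with no separate bias term.

Let $V_i$ be the span of the dictionary after sample $i$ has been processed, and let $\Pi_i$ be the orthogonal projection onto $V_i$. The residual $\phi_i^{\rm res}=\phi(x_i)-\Pi_i\phi(x_i)$ has norm at most $\varepsilon$. Row $i$ of the $t\times m$ matrix $\mathbf A$ lists the coefficients of $\Pi_i\phi(x_i)$, padded with zeros. These coefficients are the values at $x_i$ of the cardinal functions of the dictionary *at time $i$*. An atom, or a repetition of an atom, contributes a unit row.

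KRLS returns $\hat f=\sum_j\alpha_j\phi(z_j)$ with $\boldsymbol\alpha=\tilde{\mathbf K}^{-1}\mathbf A^\dagger\mathbf y$. Equivalently,
$$\hat f=\operatorname*{argmin}_{g\in V_t}\ \sum_{i=1}^t\big((\Pi_ig)(x_i)-y_i\big)^2 . \tag{3.5}$$
Suppose that $y_i=f(x_i)$, and let $\mathbf e$ be the vector of values of $\hat f-f$ at the atoms. Then
$$\mathbf e\ \text{ minimizes }\ \|\mathbf A\mathbf e-\boldsymbol\rho\|,\qquad\text{where }\rho_i=\langle f,\phi_i^{\rm res}\rangle . \tag{3.6}$$

We write $\operatorname{MSE}(g)=\frac1t\sum_i(g(x_i)-y_i)^2$. Let $E(\nu,t)$ be the supremum of $\operatorname{MSE}(\hat f)$ over all noiseless streams of length $t$ in $\mathcal X$ with $\|f\|\le1$. On every such stream $\operatorname{MSE}(\Pi_tf)\le\nu$, so exact least squares on $V_t$ has error at most $\nu$.

**Proposition 3.1.** *If the labels are noiseless and $\|f\|\le1$, then*
$$\|\hat f\|\le1+\sqrt{t\nu/\lambda_{\min}},\qquad \operatorname{MSE}(\hat f)^{1/2}\le2\sqrt\nu+\nu\sqrt{t/\lambda_{\min}} .$$

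**Proof** The vector $\mathbf{Ae}$ is an orthogonal projection of $\boldsymbol\rho$. Hence both $\|\mathbf{Ae}\|$ and $\|\mathbf{Ae}-\boldsymbol\rho\|$ are at most $\sqrt{t\nu}$. Since $\mathbf A$ contains all the unit rows, $\|\mathbf e\|\le\|\mathbf{Ae}\|$. Therefore
$$\|\hat f-\Pi_tf\|^2=\mathbf e^\top\tilde{\mathbf K}^{-1}\mathbf e\le t\nu/\lambda_{\min},$$
which gives the first bound. The second follows from the identity
$$\hat f(x_i)-y_i=(\mathbf{Ae}-\boldsymbol\rho)_i+\langle\hat f,\phi_i^{\rm res}\rangle .\qquad ▮$$

Both large factors in this estimate, $t$ and $1/\lambda_{\min}$, can occur together. Our example begins with two batches of rejected samples. They are projected on different dictionaries and impose conflicting constraints, which KRLS reconciles by making an error of order $\sqrt{t\nu}$ at one atom. The points $s_1,\dots,s_n$ then amplify that error.

**Proposition 3.2.** *Let $\mathcal X=[0,b]$ with $b\le1$, and let $f=k(\cdot,0)$. There is a constant $c>0$ such that, whenever $n\ge1$, $s_n\le c$ and $t\ge3/\nu$, some noiseless stream of length $t$ produces $n+2$ atoms, has $f\in V_t$, and gives*
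$$\operatorname{MSE}(\hat f)\ge\frac{c^n}{n!}\;t\,\nu^{2-H_n}.$$

**Proof** Take $c\le b/2$. From $s_n^{2n}\le1$ we get $1/\nu\ge C_0^{2n}\ge n+3$. Hence $N=\lfloor(t-n-2)/2\rfloor$ satisfies $N\ge t/3\ge1/\nu$. Put $q=b-\varepsilon$ and $q'=b-N^{-1/2}$, and present the inputs
$$b,\quad\underbrace{q,\dots,q}_{N},\quad0,\quad\underbrace{q',\dots,q'}_{N},\quad s_1,\dots,s_n . \tag{3.7}$$
Repeat $s_n$ once if this is needed to reach length $t$. The points $q$ and $q'$ lie within $\varepsilon$ of $b$, so they are rejected. By Lemma 2.2, the dictionary is $(b,0,s_1,\dots,s_n)$.

We index the columns of $\mathbf A$ by the atoms, and write $\asymp$ for equality up to positive factors depending only on $b$. A copy of $q$ has a single nonzero entry, $\kappa=\mathrm e^{-\nu/2}$ in column $b$. Its entry in $\boldsymbol\rho$ is
$$\rho=f(q)-\kappa f(b)=\kappa\,\mathrm e^{-b^2/2}(\mathrm e^{b\varepsilon}-1)\asymp\varepsilon .$$
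By Lemma 2.1(b), a copy of $q'$ has entries $\beta_b\asymp1$ and $\beta_0\asymp N^{-1/2}$ in columns $b$ and $0$. Its entry in $\boldsymbol\rho$ is zero, because $f$ is already in the span of the dictionary.

The columns $s_1,\dots,s_n$ meet only unit rows, so $\mathbf e$ vanishes there. By (3.6), its two remaining entries minimize
$$e_b^2+e_0^2+N(\kappa e_b-\rho)^2+N(\beta_be_b+\beta_0e_0)^2 . \tag{3.8}$$
Solving, we find
$$e_b=\frac{N\kappa\rho}{1+N\kappa^2+N\beta_b^2/(1+N\beta_0^2)}\asymp\varepsilon,\qquad -e_0=\frac{N\beta_b\beta_0}{1+N\beta_0^2}\,e_b\asymp\sqrt N\,\varepsilon .$$

Since $f\in V_t$, we have $\hat f-f=e_b\ell_b+e_0\ell_0$. Using $q-s_j\ge b/4$ in Lemma 2.1(b), we get
$$|\ell_b(q)|\le\mathrm e^{(n+2)/2},\qquad|\ell_0(q)|\ge\mathrm e^{-(n+2)/2}\,\frac\varepsilon b\prod_{j=1}^n\frac{b}{4s_j}.$$
As $\varepsilon\le\sqrt N\nu$, there are constants $c_1,C_1$ depending only on $b$ such that
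$$|e_b\ell_b(q)|\le C_1^n\sqrt N\nu,\qquad|e_0\ell_0(q)|\ge\frac{c_1^n\sqrt N\nu}{s_1\cdots s_n}.$$
If $s_n\le c_1/(2C_1)$, the second bound is at least twice the first. The point $q$ makes up at least a third of the stream, so
$$\operatorname{MSE}(\hat f)\ge\frac{c_1^{2n}N\nu^2}{12\,(s_1\cdots s_n)^2}.$$
The result follows from (2.2) and $N\ge t/3$. ▮

We can now state the main theorem.

**Theorem 3.3.** *Consider KRLS with the Gaussian kernel, and let $t\ge3/\nu$. The following hold uniformly in $t$.*

*(i) Let $\mathcal X=[0,b]$. For every sufficiently small fixed $\nu$, we have $E(\nu,t)=\Theta(t)$. Three atoms suffice to give an error of at least $c\,t\nu$.*

*(ii) Let $\mathcal X=[0,b]$. As $\nu\to0$,*
$$t\,\nu^{\,3-\Gamma+o(1)}\le E(\nu,t)\le t\,\nu^{\,2-\Gamma-o(1)} .$$

*(iii) Let $\mathcal X\subset\mathbb R^d$ be a fixed bounded set that contains a line segment. As $\nu\to0$,*
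$$t\,\nu^{-(1-o(1))\ln L}\le E(\nu,t)\le t\,\nu^{-(d/\ln2+o(1))\ln L}.$$

**Proof** Proposition 3.1 gives $\operatorname{MSE}(\hat f)\le8\nu+2t\nu^2/\lambda_{\min}$. The upper bounds follow from Theorem 2.3 and Corollary 2.5.

For the lower bound in (i), apply Proposition 3.2 with $n=1$. For (ii), take $n=\lfloor L/\ln L\rfloor$. Then $s_n\to0$, $c^n=\nu^{o(1)}$, $H_n=\Gamma+o(1)$ and $n!\le L^n\le1/\nu$. For (iii), place the same stream on a segment of $\mathcal X$. ▮

A fixed ridge penalty does not remove the growth in $t$.

**Proposition 3.4.** *Fix $b\le1$, $\nu\le b^2/4$ and $\lambda\ge0$, and add $\lambda\|g\|^2$ to the sum in (3.5). For $f=k(\cdot,0)$ there are noiseless streams in $[0,b]$, of length $t=2N+2$ and with two atoms, on which the minimizer has mean squared error $\Omega(t)$ as $N\to\infty$.*

**Proof** Use (3.7) without the points $s_1,\dots,s_n$. The objective is (3.8) plus $\lambda\|f+e_b\ell_b+e_0\ell_0\|^2$. Substitute $e_0=\sqrt N\,w$ and divide by $N$. As $N\to\infty$, we have $\beta_b\to1$ and $\sqrt N\beta_0\to\beta=-\ell_0'(b)$, which is positive by Lemma 2.1(b). The coefficients of the objective therefore converge to those of
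$$(1+\lambda\|\ell_0\|^2)\,w^2+(\kappa e_b-\rho)^2+(e_b+\beta w)^2 .$$
This quadratic is strictly convex, so the minimizers converge as well. The limit has $w\ne0$, since otherwise the two stationarity equations would give $e_b=0$ and then $\rho=0$. As $\ell_0(q)\neq0$, the error at each of the $N$ copies of $q$ is of order $\sqrt N$. ▮

## 4 A Lower Bound for IID Data

The stream (3.7) is far from random. In an IID stream a frequent point keeps returning, and each return supplies a projection on a newer dictionary. The error must therefore be made at a rare point, which arrives late. Such a point has large projection coefficients, and they alter the least-squares solution. We show that the amplification survives this effect.

**Theorem 4.1.** *Let $\mathcal X=[0,b]$, fix $a>0$, and let $\nu=t^{-a}$. For all large $t$ there are a finitely supported distribution $\mu_t$ on $\mathcal X$ and a target $f_t=k(\cdot,z_t)$ with the following property. With probability at least $1/16$ over $t$ noiseless IID samples, $f_t\in V_t$, and both $\operatorname{MSE}(\hat f)$ and the risk $\int(\hat f-f_t)^2d\mu_t$ are at least*
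$$t^{(a-o(1))\ln\ln t}.$$

The constant $a$ in the exponent is optimal. Indeed, Proposition 3.1 and Theorem 2.3 bound both quantities by $t^{(a+o(1))\ln\ln t}$ on every stream.

**Proof** Let $n=\lfloor L/(\ln L)^2\rfloor$, $M=n^2$ and $H=H_{n-1}$. Then $H=(1+o(1))\ln\ln t$. Write $u\lesssim v$ if $|u|\le\nu^{-o(1)}|v|$, uniformly in all indices, and write $u\approx v$ if also $v\lesssim u$. This notation absorbs factors $n^{O(n)}$.

*The distribution.* Put $q=s_{n-1}+\varepsilon$ and $f=k(\cdot,s_1)$. Give the points
$$\varepsilon,\ s_1,\ \dots,\ s_{n-1},\ q \tag{4.9}$$
the masses $M^n/t,\ M^{n-1}/t,\ \dots,\ M/t,\ 1/t$. Give $s_n$ the mass $1/t$. These masses sum to at most $3M^n/t=o(1)$, and the remaining mass is placed at $s_0=0$. Consider the event that

1. the first sample is $0$, and at most $M^{n+1}$ samples are nonzero;
2. the points $q$ and $s_n$ occur exactly once each, with $q$ first;
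3. all points of (4.9) occur, and they first appear in the order listed.

By Markov's inequality, condition 1 fails with probability $o(1)$. The probability of condition 2 tends to $\mathrm e^{-2}/2>1/16$. In an infinite IID sequence, a point of (4.9) appears before its predecessor with probability $1/(M+1)$. So the probability that condition 2 holds and condition 3 fails is at most $n/(M+1)=o(1)$. The event thus has probability at least $1/16$ for large $t$, and we assume from now on that it occurs.

The points $\varepsilon$ and $q$ are rejected. By Lemma 2.2, the dictionary is $(s_0,\dots,s_n)$. We index the columns of $\mathbf A$ by $0,\dots,n$.

*The rows of $\mathbf A$.* For large $t$, consider the distance between any two points of the support. If the pair is $\{s_{n-1},q\}$, the distance is $\varepsilon$. Otherwise, by (2.2), it is within a factor $O(n)$ of the larger point. In the products of Lemma 2.1(b) we may therefore replace each such distance by the larger point, and $q$ by $s_{n-1}$. We also have
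$$s_j^{\,j}\approx\varepsilon\quad(1\le j\le n),\qquad S:=s_1\cdots s_{n-1}\approx\nu^{H/2}.$$

In the row of any copy of the point $\varepsilon$, entry $0$ is $\approx1$. Entry $j\ge1$ is either zero or
$$\approx\varepsilon\,s_1\cdots s_{j-1}/s_j^{\,j}\le\varepsilon/s_j .$$
So entries $0$ and $1$ are $\lesssim1$, and all later entries are $\lesssim\nu^{1/4}$.

Let $(\beta_0,\dots,\beta_n)$ be the row of $q$. Then $\beta_n=0$ and $\beta_{n-1}\approx1$. For $j\le n-2$, the numerator in Lemma 2.1(b) is $\approx\varepsilon s_{n-1}^{\,n-2}\gtrsim\nu$. The denominator is $\approx S$ for $j=0,1$. For $2\le j\le n-2$ it is
$$\approx s_j^{\,j}s_{j+1}\cdots s_{n-1}\ge S\,s_2/s_1 .$$
Since $H\to\infty$, we conclude that
$$\beta_0\approx\beta_1\gtrsim\nu^{1-H/2}\ge\nu^{-1},\qquad\beta_j\lesssim\nu^{1/4}\beta_1\quad(j\ge2). \tag{4.10}$$

*The least-squares solution.* The vector $\boldsymbol\rho$ is nonzero only at the copies of $\varepsilon$ that precede $s_1$, and there is at least one such copy. Each has row $(\kappa,0,\dots,0)$ with $\kappa=\mathrm e^{-\nu/2}$, and has
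$$\rho_i=\kappa\,\mathrm e^{-s_1^2/2}(\mathrm e^{\varepsilon s_1}-1).$$
Since $\varepsilon s_1\ge40\nu$, the normal equations of (3.6) read
$$\mathbf A^\top\mathbf A\mathbf e=(\chi,0,\dots,0)^\top\qquad\text{with }\chi\ge\nu .$$
Taking the inner product with $\mathbf e$ shows that $e_0>0$. It follows that $\mathbf v=\mathbf e/e_0$ minimizes $\|\mathbf{Av}\|$ subject to $v_0=1$, and that $e_0=\chi/\|\mathbf{Av}\|^2$.

Compare $\mathbf v$ with $\mathbf v'=(1,-\beta_0/\beta_1,0,\dots,0)^\top$. Both give the value $1$ on the rows of the sample $0$. The vector $\mathbf v'$ gives zero on the row of $q$, and gives values $\lesssim1$ on the other rows. Since at most $M^{n+1}\lesssim1$ samples are nonzero,
$$\sum_{i:\,x_i\ne0}(\mathbf{Av})_i^2\lesssim1,\qquad\text{and hence}\qquad e_0\gtrsim\nu/t. \tag{4.11}$$

Let $\zeta$ be the entry of $\mathbf{Av}$ in the row of $q$. For $j\ge1$, the normal equations say that $\sum_iA_{ij}(\mathbf{Av})_i=0$. For $j=1$, this equation and (4.11) give $\beta_1\zeta\lesssim1$. For $j\ge2$, the copies of $s_j$ contribute a positive integer multiple of $v_j$ to the sum. The copies of $\varepsilon$ contribute $\lesssim\nu^{1/4}$, and so does $q$, by (4.10). Hence
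$$\zeta\lesssim\nu,\qquad v_j\lesssim\nu^{1/4}\quad(2\le j\le n). \tag{4.12}$$

*The amplification.* Let $g\in\operatorname{span}\phi(s_0,\dots,s_{n-1})$ take the values $v_0,\dots,v_{n-1}$ at these atoms. Then $g(q)=\zeta$. We evaluate $g(s_n)$ by interpolating on the different node set
$$Y=\{s_0,s_2,\dots,s_{n-1},q\}.$$
By Lemma 2.1(b), the cardinal function of $y\in Y$ has size $\approx s_n^{\,n-1}/W_y$ at $s_n$, where $W_y=\prod_{y'\in Y\setminus\{y\}}|y-y'|$. We have
$$\begin{aligned}
W_{s_0}&\approx s_2\cdots s_{n-1}\cdot s_{n-1}\lesssim\nu^{(H-1)/2},\\
W_{s_j}&\approx s_j^{\,j-1}s_{j+1}\cdots s_{n-1}\cdot s_{n-1}\gtrsim W_{s_0}\qquad(2\le j\le n-2),\\
W_{s_{n-1}}&\approx W_q\approx\varepsilon s_{n-1}^{\,n-2}\gtrsim\nu\gtrsim W_{s_0}.
\end{aligned}$$
Now $g(s_0)=1$, while by (4.12) the values of $g$ on the rest of $Y$ are $\lesssim\nu^{1/4}$. The term of $s_0$ therefore dominates, and
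$$g(s_n)\gtrsim s_n^{\,n-1}/W_{s_0}\gtrsim\nu^{1-H/2}.$$

Finally, since $f\in V_t$, comparing values at the atoms gives
$$(\hat f-f)/e_0=g+\big(v_n-g(s_n)\big)\,\ell_{s_n}.$$
Here $\ell_{s_n}(q)\approx\varepsilon s_{n-1}^{\,n-1}/s_n^{\,n}\approx\varepsilon$. By (4.11) and (4.12),
$$\hat f(q)-f(q)\gtrsim t^{-1}\nu^{(5-H)/2}.$$
The point $q$ has weight $1/t$ both in the sample and in $\mu_t$. The training error and the risk are thus $\gtrsim t^{-3}\nu^{5-H}$, which proves the theorem. ▮

## 5 A Stabilized Recursion

The objective (3.5) ignores the effect of later atoms on earlier rejected samples. This effect cannot be computed once the samples are gone, but it can be bounded with a single running sum. We add the bound to the objective. The general idea of paying for an uncertain design matrix by a penalty comes from robust least squares [5].

Let $\psi_1,\dots,\psi_m$ be the Gram–Schmidt basis of the atoms, in order of admission. Let $\Lambda_j$ be the sum of $\|\phi_i^{\rm res}\|^2$ over the samples that precede the $j$-th atom. For a parameter $\xi>0$, let $\hat g$ minimize
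$$Q(g)=\sum_{i=1}^t\big((\Pi_ig)(x_i)-y_i\big)^2+\xi\sum_{j=1}^m\Lambda_j\langle g,\psi_j\rangle^2\qquad\text{over } g\in V_t .$$

Suppose that the newest atom has ALD coefficients $\tilde{\boldsymbol a}$ and squared distance $\delta$ from the previous span. If $\mathbf u=\tilde{\mathbf K}\boldsymbol\alpha$ lists the values of $g$ at the atoms, then
$$\langle g,\psi_m\rangle=\delta^{-1/2}(-\tilde{\boldsymbol a}^\top,1)\,\mathbf u=\sqrt\delta\,\alpha_m .$$
The new penalty term is therefore one more row of the least-squares problem in $\mathbf u$, with label zero. This row stays exact when it is later padded with zeros. One ordinary RLS step incorporates it, as shown in Table 1.

**Table 1:** The additions to KRLS. As in [6], $\mathbf P$ is the inverse of the normal matrix of the least-squares problem. Memory and time per step remain $O(m^2)$.

| Event | After the usual KRLS step | Cost |
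|---|---|---|
| Initialization | $\Lambda:=0$ | $O(1)$ |
| Sample rejected | $\Lambda:=\Lambda+\delta$ | $O(1)$ |
| Sample admitted | $\boldsymbol a:=\sqrt{\xi\Lambda/\delta}\;(-\tilde{\boldsymbol a}^\top,1)^\top$ | $O(m)$ |
| | $\mathbf q:=\mathbf P\boldsymbol a/(1+\boldsymbol a^\top\mathbf P\boldsymbol a)$ | $O(m^2)$ |
| | $\mathbf P:=\mathbf P-\mathbf q\boldsymbol a^\top\mathbf P$ | $O(m^2)$ |
| | $\boldsymbol\alpha:=\boldsymbol\alpha-\sqrt{\xi\Lambda\delta}\;\alpha_m\tilde{\mathbf K}^{-1}\mathbf q$ | $O(m^2)$ |

**Theorem 5.1.** *For any normalized kernel, any stream with arbitrary labels, and any $f\in\mathcal H$,*
$$\operatorname{MSE}(\hat g)\le\Big(1+\frac1\xi\Big)\Big[\big(\operatorname{MSE}(f)^{1/2}+\sqrt\nu\,\|f\|\big)^2+\xi\nu\|f\|^2\Big].$$
*In particular, if $\xi=1$, the labels are noiseless and $\|f\|\le1$, then $\operatorname{MSE}(\hat g)\le4\nu$.*

**Proof** Let $m_i=\dim V_i$. Since $\phi_i^{\rm res}$ is orthogonal to $V_i$, every $g\in V_t$ satisfies
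$$\sum_i\langle g,\phi_i^{\rm res}\rangle^2\le\sum_i\|\phi_i^{\rm res}\|^2\sum_{j>m_i}\langle g,\psi_j\rangle^2=\sum_j\Lambda_j\langle g,\psi_j\rangle^2 .$$
We have $g(x_i)=(\Pi_ig)(x_i)+\langle g,\phi_i^{\rm res}\rangle$. The inequality $(u+v)^2\le(1+1/\xi)(u^2+\xi v^2)$ then gives
$$t\operatorname{MSE}(\hat g)\le(1+1/\xi)\,Q(\hat g)\le(1+1/\xi)\,Q(\Pi_tf).$$
By the triangle inequality, the first sum in $Q(\Pi_tf)$ is at most $t(\operatorname{MSE}(f)^{1/2}+\sqrt\nu\|f\|)^2$. The penalty is at most $\xi t\nu\|f\|^2$, because $\Lambda_j\le t\nu$. ▮

The order $\nu$ cannot be improved by any predictor in the span of the ALD dictionary. To see this, take the Gaussian kernel and odd $t$. Present a point $x_0$, and then $x_0+\varepsilon$ and $x_0-\varepsilon$ in turn. The only atom is $x_0$. The target $(x-x_0)k(x,x_0)$ has unit norm and is odd about $x_0$, whereas every function in the span is even. The mean squared error is therefore at least $(1-1/t)\,\nu\,\mathrm e^{-\nu}$.

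## 6 Discussion and Conclusion

We have determined how far an approximation guarantee for the ALD dictionary carries over to the KRLS predictor. With the Gaussian kernel on an interval, a squared feature error of $\nu$ per sample can become a mean squared training error of $t\,\nu^{-\Gamma+O(1)}$ on noiseless data, and no more. The modified recursion of Section 5 has error $O(\nu)$ with the same dictionary and the same order of cost.

These results are consistent with the theorems of [6]. The generalization bound proved there is data-dependent, and Theorem 4.1 shows that its empirical term has no small distribution-free bound. Our examples do contradict the remark in [6, Section 6] that a second pass over the data leaves the solution unchanged. A second pass adds no atoms, but it adds the true training loss to (3.5). Evaluating the enlarged objective at $\Pi_tf$ shows that the error then drops to at most $2\nu$.

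The closest earlier analysis is that of Sun, Gomez and Schmidhuber [14]. It concerns the size of the dictionary and the ordinary regressor built on it, and does not treat outdated projections. The sparse Gaussian process method of Csató and Opper [4] also projects each sample on arrival. Proposition 3.4 shows that a fixed ridge does not by itself control this operation, although we have not analyzed their algorithm. Later on-line kernel methods with regret guarantees [3, 11] use regularization and select atoms by leverage scores. Their bounds do not apply to KRLS.

Our lower bounds are worst-case statements. The growth in $t$ occurs at every small fixed threshold, whereas the superpolynomial growth in $1/\nu$ is asymptotic and sets in slowly.

Three questions remain open. The first is to close the gap of $1+o(1)$ between the exponents in (1.1). The second is to find the leading constant in Theorem 3.3(iii) for $d\ge2$, which we have placed between $1$ and $d/\ln2$. The third is whether unmodified KRLS is stable for IID inputs from a fixed density that is bounded above and below, a case that Theorem 4.1 does not cover.
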